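# The Complexity of Reaching a Stable Point of Hard Thresholding

Claude

*Autonomous unpublished manuscript*

## Abstract

Iterative hard thresholding (IHT) is a basic method for minimizing a smooth function over $s$-sparse vectors. Damadi and Shen showed that, for every stepsize $\gamma\le 1/L$, it escapes the HT-unstable stationary points and accumulates only at HT-stable ones. We determine how long this takes, assuming only restricted strong convexity and smoothness with condition number $\kappa$.

First, for any fixed $\gamma L<1$ and any initial point, IHT reaches accuracy $\epsilon$ in $O(\kappa^2 s\log(1/\epsilon))$ iterations. A least-squares problem started at the origin attains this order. Second, every randomized algorithm that accesses the objective through sparse points must examine $\Omega(\kappa s/(1-\gamma L))$ supports to find an HT-stable point, and this order is attained as well. At the endpoint $\gamma=1/L$, therefore, no such algorithm has a bound depending only on $s$ and $\kappa$. The lower bounds hold for $\gamma L\ge 1/2$ and $\kappa_0\le\kappa\le s$, where $\kappa_0$ is an absolute constant.

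## 1 Introduction

Variable selection, compressed sensing and network pruning all lead to the problem

$$
(\mathrm P):\qquad \min f(x)\quad\text{s.t.}\quad x\in C_s=\{x\in\mathbb R^n:\|x\|_0\le s\}.
$$

Since (P) is NP-hard, algorithms aim at a necessary condition for optimality. The standard one is that $x$ be a fixed point of the following iteration [4]. We write $z_I$ for the vector that agrees with $z$ on $I$ and vanishes elsewhere.

> **Algorithm 1 (IHT).** Take $\gamma>0$, $x^0\in C_s$, and a set $I_0\supseteq\operatorname{supp}x^0$ of size $s$. For $k=0,1,\dots$, let $z^k=x^k-\gamma\nabla f(x^k)$, let $I_{k+1}$ index $s$ entries of $z^k$ of largest magnitude, and set $x^{k+1}=z^k_{I_{k+1}}$.

Damadi and Shen [8] call the fixed points *HT-stable*. Using a gradient descent property of hard thresholding, they show that IHT leaves all other stationary points, even at $\gamma=1/L$. They also obtain a linear rate near a strictly HT-stable point. Their results do not bound the number of escapes or the time that each takes, which leaves three questions.

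- (Q1) How many iterations does IHT need from an arbitrary initial point?
- (Q2) How many supports must the best possible algorithm examine?
- (Q3) What happens to this cost as $\gamma$ approaches $1/L$?

### Summary of Contributions

- We answer (Q1) with matching bounds of order $\kappa^2s\log(1/\epsilon)$ (Theorems 1 and 2). The upper bound needs no restriction on $\kappa$, no relaxed sparsity level, and no stability margin at the limit.
- We answer (Q2) with matching bounds of order $\kappa s/(1-\gamma L)$ (Theorem 3). The main part is the lower bound, which is unconditional and covers randomized algorithms.
- We answer (Q3) by showing that the endpoint admitted in [8] is exactly where dimension-free complexity bounds cease to exist (Corollary 1).

## 2 Related work

Beck and Eldar [3] introduced the fixed-point condition under the name $L$-stationarity. They proved that accumulation points of IHT satisfy it when $\gamma<1/L$. Convergence of the whole sequence holds under the Kurdyka–Łojasiewicz property [1], and local or asymptotic linear rates appear in [8, 15, 17]. For arbitrary $\kappa$, the only uniform global bound we know comes from summing the descent inequality, and it is polynomial in $1/\epsilon$. Lu [14] gives complexity bounds for the $\ell_0$-penalized problem, with constants that depend on the data.

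Global linear rates are known for other targets. One is a sparse signal under a restricted isometry property (RIP) [5]. Another is the value of a much sparser competitor [2, 12], for which Lin, Mirrokni and Woodruff [13] prove a conditional limit on the sparsity achievable in polynomial time.

Hard thresholding pursuit (HTP) minimizes $f$ exactly on each selected support. It terminates for small stepsizes [11, 18]. It recovers a sparse signal in $O(s)$ iterations under RIP [6], and recovers a support in $O(s\kappa\log\kappa)$ iterations under further assumptions on the signal and the sparsity level [16].

| Work | Method | Setting | Guarantee |
|---|---|---|---|
| [3], by summation | IHT | any $\kappa$ | $O(1/\epsilon)$ iterations |
| [8] | IHT | near a strictly HT-stable point | linear rate |
| [11, 18] | HTP | any $\kappa$ | finite termination |
| [6] | HTP | RIP, sparse signal | $O(s)$ iterations |
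| Theorems 1, 2 | IHT | $\kappa_0\le\kappa\le s$, fixed $\gamma L\in[\frac12,1)$ | $\Theta(\kappa^2s\log(1/\epsilon))$ iterations |
| Theorem 3 | best algorithm | $\kappa_0\le\kappa\le s$, $\gamma L\in[\frac12,1)$ | $\Theta(\kappa s/(1-\gamma L))$ supports |

Our proofs adapt several earlier ideas. Charging progress to the entries of a target according to their size goes back to [6, 19]. Coordinates that distract a greedy rule appear in [10]. Du et al. [9] slow gradient descent with a sequence of saddle points. Randomly hidden chains are a standard tool for oracle lower bounds [7].

## 3 Definitions

**Definition 1 (RSC and RSS).** The class $\mathcal F=\mathcal F(s,\beta,L)$ consists of the differentiable functions $f:\mathbb R^n\to\mathbb R$, in any dimension $n>s$, such that

$$
\tfrac\beta2\|y-x\|^2\le f(y)-f(x)-\langle\nabla f(x),y-x\rangle\le\tfrac L2\|y-x\|^2\qquad(x,y\in C_s).
$$

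We write $\kappa=L/\beta$, $\theta=\gamma L$ and $\Delta(x)=f(x)-\min_{C_s}f$. For $|I|=s$, let $x(I)$ be the minimizer of $f$ on the coordinate subspace $\mathbb R^I$. HTP is Algorithm 1 with $x^{k+1}=x(I_{k+1})$.

**Definition 2 (HT-stability [3, 8]).** The point $x=x(I)$ is *HT-stable* if
$$\min_{i\in I}|x_i|\ge\gamma\|\nabla f(x)\|_\infty,$$
and *HT-unstable* otherwise.

**Definition 3 (Large steps).** Step $k$ of IHT is *$\epsilon$-large* if $\|x^{k+1}-x^k\|^2>\epsilon\gamma\Delta(x^0)$. IHT *reaches accuracy $\epsilon$* at its first step that is not $\epsilon$-large.

This is the usual fixed-point stopping test, in scale-invariant form.

**Definition 4 (Support complexity).** A *support query* names a set $I$ of at most $s$ indices. It returns $f$ and the full gradient $\nabla f$ at every point of $\mathbb R^I$. Let $\mathsf N(s,\kappa,\theta)$ be the least number of queries with which some randomized algorithm, for every $f\in\mathcal F$, outputs with probability at least $1/2$ a set $I$ such that $x(I)$ is HT-stable.

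Computation between queries is free. In particular, one query pays for any number of gradient steps, Newton steps or exact minimizations on one support.

## 4 Results

All proofs are in the Appendix.

### 4.1 Gradient descent property and the optimality gap

Let $x\in\mathbb R^I$ with $|I|=s$. Put $g=\nabla f(x)$ and $G=\|g_{I^c}\|_\infty$. The first lemma is a form of the descent property in [8, Theorem 1 and Corollary 2].

**Lemma 1.** *Let $f\in\mathcal F$ and $\theta\le1$. If IHT moves from $x$ to $y$ with new index set $J$, then*
$$f(x)-f(y)\ge\frac\gamma2\|g_I\|^2+\frac{1-\theta}{2\gamma}\|y-x\|^2.$$
*If $J\ne I$, then $\|y-x\|\ge\gamma G$.*

The second lemma compares $G$ with the global optimality gap. Fix a global minimizer $u$ of (P), and define
$$\Psi(G)=\sum_{j\in\operatorname{supp}u}\Big(G|u_j|-\frac\beta2u_j^2\Big)_+ .$$

**Lemma 2.** *(a) $\Delta(x)\le\|g_I\|^2/(2\beta)+\Psi(G)$.*

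*(b) Let $\omega>0$. A family of disjoint intervals $(D_k-\omega G_k^2,\,D_k]\subset(0,\infty)$ with $0<D_k\le\Psi(G_k)$ has at most $2s/(\beta\omega)$ members.*

### 4.2 Iteration complexity of IHT

**Theorem 1.** *Let $f\in\mathcal F$ and $\theta,\epsilon\in(0,1)$. For every $x^0\in C_s$ and every tie-breaking rule, the total number of $\epsilon$-large steps of IHT is at most*
$$\frac{12\kappa s}{\theta(1-\theta)}\left(2+\frac\kappa\theta\log\frac2{(1-\theta)\epsilon}\right).$$

Gradient descent on a fixed support needs only $O(\kappa\log(1/\epsilon))$ iterations. The next theorem shows that IHT can be made to pay this cost $\Omega(\kappa s)$ times.

**Theorem 2.** *There is an absolute constant $\kappa_0$ with the following property. Let $\kappa_0\le\kappa\le s$, $\theta\in[\frac12,1]$ and $0<\epsilon\le s^{-15}$. Then $\mathcal F$ contains a least-squares objective for which IHT, started at $x^0=0$ with any tie-breaking rule, needs at least*
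$$10^{-5}\,\kappa^2s\log(1/\epsilon)$$
*iterations to reach accuracy $\epsilon$.*

In this example the whole spectrum of the Hessian lies in $[\beta,L]$. The iterates pass $\Omega(\kappa s)$ stationary points, each only barely HT-unstable.

### 4.3 Complexity of HT-stability for all algorithms

**Theorem 3.** *There are absolute constants $c_0,\kappa_0>0$ such that, for $\kappa_0\le\kappa\le s$ and $\theta\in[\frac12,1)$,*
$$c_0\,\frac{\kappa s}{1-\theta}\ \le\ \mathsf N(s,\kappa,\theta)\ \le\ 1+\frac{4\kappa s}{1-\theta^2}.$$
*The lower bound holds already for quadratic objectives. It remains valid if queries may have any prescribed size $\bar s\ge s$ independent of $n$. HTP achieves the upper bound for all $s$, $\kappa$ and $\theta\in(0,1)$.*

A long trajectory of one method is not enough for this lower bound. Another algorithm could combine the coordinates it has seen into a stable support far from that trajectory. We therefore construct instances in which *every* support is unstable unless it contains coordinates at the end of a hidden chain.

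A point that is HT-stable for one stepsize is HT-stable for all smaller ones. Letting $\theta\uparrow1$ in Theorem 3 gives the following.

**Corollary 1.** *For $\kappa_0\le\kappa\le s$ we have $\mathsf N(s,\kappa,1)=\infty$. Satisfying the stability inequality for $\gamma=1/L$ up to a factor $1-\eta$, where $0<\eta\le\frac12$, takes $\Theta(\kappa s/\eta)$ support queries.*

## 5 Conclusion

Below $1/L$, IHT reaches stationarity in a number of iterations logarithmic in the accuracy, for every restricted condition number. Its worst case is slower than gradient descent by a factor of order $\kappa s$. Every method must examine that many supports, and the number grows like $(1-\gamma L)^{-1}$ near the endpoint.

We do not determine the sharp orders when $\kappa>s$, where our lower bounds apply only with $\kappa$ replaced by $s$. Theorem 3 also uses large dimensions, and it does not cover algorithms that evaluate the gradient at dense points.

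## Appendix A. Proofs of the upper bounds

**Proof of Lemma 1.** With $z=x-\gamma g$, restricted smoothness gives
$$f(x)-f(y)\ge\frac{\|x-z\|^2-\|y-z\|^2}{2\gamma}+\frac{1-\theta}{2\gamma}\|y-x\|^2 .$$
Here $\|x-z\|^2=\gamma^2\|g_I\|^2+\|z_{I^c}\|^2$ and $\|y-z\|=\|z_{J^c}\|\le\|z_{I^c}\|$. This proves the first claim. If $J\ne I$, then $J\setminus I$ contains an index maximizing $|z_j|=\gamma|g_j|$ over $I^c$. This proves the second. ∎

**Proof of Lemma 2.** (a) Restricted strong convexity gives
$$\Delta(x)\le\sum_j\Big[-g_j(u_j-x_j)-\tfrac\beta2(u_j-x_j)^2\Big].$$
A term with $j\in I$ is at most $g_j^2/(2\beta)$. A term with $j\notin I$ is at most $G|u_j|-\frac\beta2u_j^2$.

(b) If $u=0$, the family is empty. Otherwise $\Psi$ is strictly increasing where it is positive, so it has an inverse $\Gamma$ on $(0,\infty)$. Substituting $D=\Psi(G)$,
$$\int_0^\infty\frac{dD}{\Gamma(D)^2}=\sum_{j\in\operatorname{supp}u}|u_j|\int_{\beta|u_j|/2}^\infty\frac{dG}{G^2}\le\frac{2s}\beta .$$
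On the $k$-th interval $\Gamma\le G_k$, so that interval contributes at least $\omega$. ∎

**Proof of Theorem 1.** Put $\sigma=\gamma\beta=\theta/\kappa$, $\epsilon'=(1-\theta)\epsilon/2$, $\ell=\lceil\sigma^{-1}\log(1/\epsilon')\rceil$ and $\Delta_k=\Delta(x^k)$. By Lemma 1, $\Delta_k$ is nonincreasing, and a large step decreases it by more than $\epsilon'\Delta_0$.

A *run* is a maximal interval of indices $k$ on which $I_k$ equals a fixed set $I$. Within a run, the iterates are those of gradient descent on $\mathbb R^I$, where $f$ is $\beta$-strongly convex and $L$-smooth. Hence $\|\nabla_If(x^k)\|$ is nonincreasing, and $f(x^k)-f(x(I))$ contracts by the factor $1-\sigma$. So each run contains at most $\ell+1$ large steps, counting the step that ends it.

Call a finite run with last index $e$ *fast* if $\|\nabla_If(x^e)\|^2\ge\beta\Delta_e$. For every $k$ in a fast run,
$$\Delta_k\le f(x^k)-f(x(I))+\Delta_e\le\frac3{2\beta}\|\nabla_If(x^k)\|^2 .$$
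Lemma 1 then gives $\Delta_{k+1}\le(1-\sigma/3)\Delta_k$. All fast runs together therefore contain at most $3\ell$ large steps.

At the end of any other finite run, Lemma 2(a) gives $0<\Delta_e/2\le\Psi(G_e)$, where $G_e=\|\nabla_{I^c}f(x^e)\|_\infty$. Lemma 1 gives
$$\Delta_e/2-\Delta_{e+1}/2\ge\tfrac14\gamma(1-\theta)G_e^2.$$
By Lemma 2(b) there are at most $8X$ such runs, where $X=s/(\sigma(1-\theta))\ge1$. At most one run is infinite. The number of large steps is thus at most $3\ell+(8X+1)(\ell+1)\le12X(\ell+1)$. ∎

**Proof of the upper bound in Theorem 3.** Start HTP at any $x(I_0)$. Suppose $x=x(I)$ is HT-unstable. The next index set $J$ then differs from $I$, and
$$\|x_{I\setminus J}\|\le\gamma\|g_{J\setminus I}\|,\qquad\|g_{J\setminus I}\|\ge G>0.$$
Restricted smoothness at the point $x_{I\cap J}-g_{J\setminus I}/L\in\mathbb R^J$ gives
$$f(x)-f(x(J))\ge\frac{\|g_{J\setminus I}\|^2}{2L}-\frac L2\|x_{I\setminus J}\|^2\ge\frac{1-\theta^2}{2L}G^2 .$$
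Also $0<\Delta(x)\le\Psi(G)$. By Lemma 2(b), HTP visits at most $4\kappa s/(1-\theta^2)$ HT-unstable points. ∎

## Appendix B. Proof of Theorem 2

After rescaling $f$, assume $\gamma=1$. It suffices to construct a quadratic whose Hessian has spectrum in $[1/\kappa,1/2]$, since this is a least-squares objective up to a constant. Throughout, $\kappa_0$ is sufficiently large.

### B.1 The instance

Put $c=2/\kappa$, $m=\lfloor\kappa/800\rfloor$, $\delta=c\epsilon^{1/4}$ and $\rho=(3+\delta)/4$. Then
$$mc\le1/400,\qquad\delta\le c/10,\qquad4(0.8)^m\le c/100.$$
Let $\tau_1=\rho/c$ and $D_1=(1+\frac38c)/\tau_1$. For $j=1,\dots,m$, define
$$c_j=\rho/\tau_j,\qquad D_{j+1}=D_j+4c_j^2,\qquad\tau_{j+1}=\tau_j+(1-\delta)c_j/D_{j+1}.$$
Set $\mu=D_{m+1}$, $T=\tau_{m+1}$ and $\phi_j(t)=4(1-c_jt)$, so that $\phi_j(\tau_j)=1-\delta$.

Since $\tau_j$ increases, $c_j\le c$. Hence $c\le D_j\le2c$, and the increments of $\tau_j$ are at most $1$. It follows that
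$$0.99c\le c_j\le c,\qquad\tau_{j+1}-\tau_j\ge\tfrac13,\qquad cT\le0.76 .$$
The recursion also gives $D_{j+1}\tau_{j+1}-D_j\tau_j=4c_j$. Therefore
$$D_j=\mu-4\sum_{i\ge j}c_i^2,\qquad D_j\tau_j=\mu T-4\sum_{i\ge j}c_i,\qquad1<\mu T\le1.02.\tag{1}$$

There are $s$ *stars* of coordinates. Star $p$ has a *hub* $t_p$ and *leaves* $w_{p1},\dots,w_{pm}$. Order the leaves lexicographically. Choose strictly decreasing numbers $e_{pj}\in(1-\delta/4,1]$, and write $\omega_{pj}=e_{pj}w_{pj}$. With $t_{s+1}=0$, define
$$f=\frac\mu2\sum_{p=1}^s\Big(t_p-\tfrac14t_{p+1}-T\Big)^2+\sum_{p,j}\Big(\tfrac18\omega_{pj}^2-\omega_{pj}+c_j\omega_{pj}t_p\Big).$$

In the Hessian form, the first sum contributes between $\frac9{16}\mu\|t\|^2$ and $\frac{25}{16}\mu\|t\|^2$, and the leaves contribute $\frac14\|\omega\|^2$. The cross term is at most $\frac18\|\omega\|^2+\frac c{50}\|t\|^2$ in absolute value. So the spectrum lies in $[c/2,1/2]$, as required.

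Write $r=-\nabla f(x)$ and $z=x+r$. At a leaf $(p,j)$,
$$r=\tfrac e4\big(\phi_j(t_p)-\omega\big),\qquad ez=\big(1-\tfrac{e^2}4\big)\omega+\tfrac{e^2}4\phi_j(t_p).\tag{2}$$
At hub $p+1$, when $t_{p+1}=t_{p+2}=0$,
$$z=\tfrac34\mu T+\tfrac\mu4t_p-\sum_jc_j\omega_{p+1,j}
=1+\tfrac38c-\tfrac\mu4(T-t_p)+\sum_jc_j(4-\omega_{p+1,j}).\tag{3}$$

### B.2 The sequence of supports

For $p\le s/2+1$, let $S_{pj}$ consist of hubs $1,\dots,p$ and the $s-p\ge3m$ consecutive leaves starting at $(p,j)$. Its *successor* is $S_{p,j+1}$ if $j<m$, and $S_{p+1,1}$ if $j=m$.

Relative to $S_{pj}$, the leaves before $(p,j)$ are *spent*, and $(p,j),\dots,(p,m)$ are *active*. The other leaves of $S_{pj}$ are *resting*, and all later leaves are *waiting*. By (1), the point $x(S_{pj})$ has $t_p=\tau_j$, and $t_q=T+\frac14t_{q+1}\le\frac43T$ for $q<p$.

Call $x\in\mathbb R^{S_{pj}}$ *good* if the following hold.

- (G1) Hubs $1,\dots,p$ have $t\ge0$, $r\ge0$ and $z\ge\frac32$. Active leaves have $r\le0$.
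- (G2) Every spent leaf $(q,i)$ has $\phi_i(t_q)\le2$.
- (G3) Resting leaves have $0.99\le\omega\le4$, and those of star $p+1$ have $\omega\ge4-c/100$.

**Claim.** *If $p\le s/2$ and $x$ is good for $S_{pj}$, then the next iterate is good for $S_{pj}$ or for its successor.*

*Monotonicity.* On $\mathbb R^{S_{pj}}$, the hubs and active leaves are decoupled from the resting leaves. Reverse the signs of the active leaves. Their joint Hessian with the hubs becomes $I-B$, where $B$ is entrywise nonnegative and has spectral radius below $1$.

In these coordinates, (G1) gives $r\ge0$. Hence $E:=x(S_{pj})-x=\sum_{k\ge0}B^kr\ge0$. A gradient step replaces $r$ and $E$ by $Br$ and $BE$. In particular, both before and after such a step, $t_p\le\tau_j$ and all hubs are at most $\frac43T$.

*The next support.* From (2), (3) and goodness we obtain the following bounds.

- Hubs $1,\dots,p$ and resting leaves have $z\ge\frac32$.
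- An active leaf $(p,i)$ has $z\ge\phi_i(t_p)\ge\phi_i(\tau_j)=1-\delta+4c_i(\tau_i-\tau_j)$. This exceeds $1$ when $i>j$.
- A waiting leaf has $z=e\in(1-\delta/4,1]$.
- Spent leaves and hubs beyond $p+1$ have $|z|\le0.8$.
- Hub $p+1$ has $0.74\le z\le1+c$.

If $j<m$, then $\mu(T-t_p)\ge(1-\delta)(c_m+c_{m-1})\ge1.96c$. By (3), hub $p+1$ has $z\le1-c/10$. The only possible change is therefore that the first waiting leaf replaces leaf $(p,j)$.

If $j=m$, again only leaf $(p,m)$ can leave. Suppose its value of $z$ is at most $1$. Then $\phi_m(t_p)\le1$, so $\tau_m-t_p\le\delta/(4c_m)$. Since $\mu(T-\tau_m)\le c$, hub $p+1$ then has $z\ge1+\frac38c-\frac14c-\delta>1$. So only this hub can replace the leaf. In both cases the next support is $S_{pj}$ or its successor.

*Goodness persists.* View the update as a gradient step on $\mathbb R^{S_{pj}}$, possibly followed by an exchange. The gradient step preserves (G1) and does not decrease any hub. Deleting leaf $(p,j)$, whose value is positive, only increases $r$ at hub $p$. Inserting a waiting leaf does not affect (G1).

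Hub $p+1$ enters with a value in $[0.99,1+c]$, which again increases $r$ at hub $p$. By (3), its own residual is at least $0.74-\frac{17}{16}\mu(1+c)\ge0.7$. Its leaves have $\phi_i(t_{p+1})\le4-3c\le\omega$. Thus (G1) persists.

A departing leaf has $\phi_j(t_p)\le z\le1+c$, and hubs never decrease. This gives (G2).

A resting leaf enters with $\omega=e^2$, and $4-\omega\ge0$ shrinks by a factor at most $0.8$ per step. Consider the leaves of the next star when a hub enters. Each has been in the support either since $x^1$ or while at least $m$ later leaves entered. We apply the Claim only from iteration $m$ on, so in both cases $4-\omega\le4(0.8)^m$. This gives (G3) along the trajectory and proves the Claim there.

### B.3 Counting the iterations

At $x^0=0$, hub $1$ has $z=\mu T>1$, the other hubs have $z\le0.8$, and the leaves have $z=e$. So $x^1$ has support $S_{11}$.

Consider the first $m$ steps of gradient descent on $\mathbb R^{S_{11}}$ from $0$. By induction, $0\le\omega\le4$, each step raises $t_1$ by an amount in $[0.98,1.02]$, and $\phi_j(t_1)\ge3.98$. For $1\le k\le m$ we then have $z\ge\frac32$ on $S_{11}$ and $|z|\le1$ elsewhere, so IHT performs exactly these steps. The quantity $v=\phi_j(t_1)-\omega_{1j}$ satisfies $v_{k+1}\le(1-e^2/4)v_k-3c$. Hence $v_m\le4(0.8)^m-3c<0$, and $x^m$ is good.

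Now suppose that a step from a good point keeps the support $S=S_{pj}$. The new value of leaf $(p,j)$ exceeds $1-\delta/4$, whereas its value in $x(S)$ is $(1-\delta)/e\le1-3\delta/4$. Therefore
$$\|x^{k+1}-x^k\|\ge\tfrac c2\|x^k-x(S)\|\ge\tfrac c2\|x^{k+1}-x(S)\|\ge c\delta/4 .$$
Gradient descent on $\mathbb R^S$ converges, so this cannot continue forever. Thus IHT visits every $S_{pj}$ with $p\le s/2$.

The exchange steps and the first $m$ steps have length at least $0.9$. Moreover $\Delta(0)\le\|\nabla f(0)\|^2/c\le s^3$, while
$$(c\delta/4)^2=\kappa^{-4}\epsilon^{1/2}>\epsilon s^3.$$
So all steps considered so far are $\epsilon$-large.

Finally, let $2\le j\le m-1$. The first iterate on $S_{pj}$ has $\tau_j-t_p\ge\tau_j-\tau_{j-1}\ge\frac13$. The last has $\phi_j(t_p)\le1$, and so $\tau_j-t_p\le\delta/(3c)$. Since $B\ge0$ and $E\ge0$, each intervening step multiplies $\tau_j-t_p$ by at least $1-\frac{17}{16}\mu\ge\exp(-3c)$. IHT therefore stays on $S_{pj}$ for at least
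$$\frac1{3c}\log\frac c\delta=\frac\kappa{24}\log\frac1\epsilon$$
steps. There are $\lfloor s/2\rfloor(m-2)$ such supports, which proves the theorem. ∎

## Appendix C. Proof of the lower bound in Theorem 3

Assume $L=1$, and write $\gamma=\theta=1-\eta$. Let $M=\lceil C_0s/\kappa\rceil$. We choose the absolute constant $C_0$ large and then $\kappa_0$ large, so that $1/M$ and $M/s$ are as small as needed. We repeatedly use that a positive definite matrix with nonpositive off-diagonal entries has an entrywise nonnegative inverse.

A *block of length $N$* is a symmetric matrix $Q$ whose coordinates are $N$ *leaves* $w_1,\dots,w_N$, $M$ *hubs* $t_1,\dots,t_M$, and a number of *decoys*. Let $x^*$ be the indicator vector of the hubs, and put $F(x)=\frac12(x-x^*)^\top Q(x-x^*)$. We require three properties.

- **(B1) Conditioning.** For all $2s$-sparse $x$, we have $\frac2\kappa\|x\|^2\le x^\top Qx\le\|x\|^2$.
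- **(B2) Instability.** If $s/2\le|S|\le s$ and $S$ misses a hub, then the minimizer $x$ of $F$ on $\mathbb R^S$ satisfies $\min_{i\in S}|x_i|<\theta\|\nabla F(x)\|_\infty$.
- **(B3) Concealment.** There are successively finer partitions $\mathcal P_1,\dots,\mathcal P_N$ of the coordinates, the last one into singletons. For each $i<N$, some coordinates are declared *harmless*, including all singleton classes of $\mathcal P_i$ and no hub. They satisfy:
  - $Qx^*$ is constant on each class of $\mathcal P_1$.
  - The column of $Q$ at a harmless coordinate is constant on each class of $\mathcal P_{i+1}$, apart from its diagonal entry.
  - Adding decoys makes the proportion of non-harmless coordinates in every class of $\mathcal P_i$ arbitrarily small, for all $i<N$ at once.

If $x$ is $s$-sparse and vanishes at a hub, then (B1) shows that $G:=\|\nabla F(x)\|_\infty>0$.

We construct blocks of length $\Omega(s/\eta)$ in C.1 and C.2, and link $\Omega(\kappa)$ of them in C.3. Below, $r=-\nabla F(x)$, $\bar t$ is the mean of the hubs, and $\mathcal L$ is the Laplacian of the path on the hubs.

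### C.1 A block for small $\eta$

Fix a small absolute constant $a>0$ before choosing $C_0$. The $O(\cdot)$ terms in this subsection are uniform in $a$. Let $c=a^3$ and assume $\eta\le c/200$. Put
$$\alpha=200\eta,\qquad R=\lfloor c/\alpha\rfloor,\qquad m=\lfloor s/8\rfloor,\qquad N=Rm,\qquad\nu=M/s\le c .$$

Leaf $i$ has *rank* $\lceil i/m\rceil$, and $\ell_q$ denotes the first leaf of rank $q$. For each rank $q\le R$ there is a family of *leaf decoys* of that rank. There is also a family of *hub decoys*. Every family has more than $s$ members.

Let $w$ collect the leaves and leaf decoys, $t$ the hubs, and $d$ the hub decoys. Let $W$ be the sum of the entries of $w$, and $T$ the sum of the entries of $(t,d)$. Put
$$Y_q=\frac1s\Big(\sum_{\operatorname{rank}j\ge q}w_j+\tfrac14w_{\ell_q}\Big),\qquad D=\tfrac15\mathcal L+\nu\big(I-\tfrac1M\mathbf 1\mathbf 1^\top\big).$$
Define
$$
\begin{aligned}
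x^\top Qx={}&\|w\|^2-\alpha s\sum_{q\le R}Y_q^2-3\eta\sum_{i<N}(w_i+w_{i+1})^2+\frac cs\Big[(1-2a^2)T^2+2TW-W^2\Big]\\
&+(1-a^2)\|d\|^2+t^\top Dt-2aw_N(t_1-t_2)-20a^2w_N^2 .
\end{aligned}
$$

*Proof of (B1).* The term with the bracket is at most $2cT^2/s\le4c(\|t\|^2+\|d\|^2)$. The last two terms sum to at most $\frac1{20}(t_1-t_2)^2\le\frac1{10}\|t\|^2$. Since $\|D\|\le\frac45+c$, the upper bound follows.

For the lower bound, the two subtracted sums are $O(c)\|w\|^2$, and the term with the bracket is at least $\frac c{2s}T^2-O(c)\|w\|^2$. Moreover,
$$2a|w_N(t_1-t_2)|\le\tfrac15(t_1-t_2)^2+5a^2w_N^2,\qquad T^2\ge\tfrac12M^2\bar t^{\,2}-2s\|d\|^2 .$$
Hence $x^\top Qx\ge\frac12\|w\|^2+\frac12\|d\|^2+\frac{c\nu}4\|t\|^2$, which suffices for large $C_0$.

*Proof of (B2).* Suppose instead that $\min_{i\in S}|x_i|\ge\theta G$. Put
$$h=\tfrac cs(M-T),\qquad h'=(1-2a^2)h-\tfrac csW,\qquad\Lambda_q=h+\tfrac csW+\alpha(Y_1+\dots+Y_q).$$
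At a coordinate $j$ of $w$ with rank $q$,
$$w_j+r_j=\Lambda_q+\tfrac\alpha4Y_q\mathbf 1_{j=\ell_q}+3\eta\sum_{i\sim j}(w_i+w_j)+\big(a(t_1-t_2)+20a^2w_N\big)\mathbf 1_{j=N},\tag{4}$$
where $i\sim j$ means that $i$ and $j$ are consecutive leaves. On the hub decoys and on the hubs, respectively,
$$r=h'\mathbf 1-(1-a^2)d,\qquad r=h'\mathbf 1+aw_N(e_1-e_2)-Dt.\tag{5}$$
Recall that $r$ vanishes on $S$ and $x$ vanishes off $S$.

We first bound $\omega=\|w\|_\infty$. For $j\ne N$, the right side of (4) is $h+O(c\omega)$. The set $S$ contains a coordinate other than the hubs and leaf $N$, so $G=O(|h|+c\omega)$. By (5), $\|Dt\|_\infty=O(|h|+a\omega)$.

Evaluating $Dt$ at the largest and smallest hubs shows that $\nu|t_1-\bar t|\le\|Dt\|_\infty$. The first row of $D$ then gives $|t_1-t_2|\le10\|Dt\|_\infty$. So the right side of (4) at $j=N$ is $h+O(a|h|+a^2\omega)$. It follows that $\omega\le2|h|$, and $h\ne0$ because $G>0$.

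Equations (4) and (5) are homogeneous in $(x,r,h)$, so we may normalize $h=1$. Then
$$w_j+r_j=1+O(a^3)\ \ (j\ne N),\qquad w_N+r_N=1+O(a),\qquad h'=1-2a^2+O(a^3).$$
We exclude three kinds of coordinates from $S$.

1. *Hub decoys.* One in $S$ would have value $1-a^2+O(a^3)$, while an unused leaf decoy has $r=1+O(a^3)$. This contradicts our supposition. So $S$ contains a coordinate of $w$ other than leaf $N$, and $G\le1+O(a^3)$.
2. *Hubs.* Suppose the hubs in $S$ form a nonempty set $V$, which is proper by assumption. Every entry of $D_{VV}t_V$ is $1+O(a)$, so $t\ge0$. Since $D_{ii}\le\frac25+c$, we get $t_i\ge2$ on $V$. A missing hub adjacent to $V$ on the path then has $r\ge\frac75-O(a)>G$, a contradiction.
3. *Leaf $N$.* If it were in $S$, hub $1$ would have $r=1+a+O(a^2)>G$.

Thus $S$ consists of leaf decoys and leaves other than $N$. By (4), their values lie in $[1,2]$. Our supposition implies
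$$r_j-w_i\le\eta G\le2\eta\qquad(i\in S,\ j\notin S).\tag{6}$$
Let $q$ be the lowest rank in $S$, so that $Y_q\ge\frac12$.

Suppose $S$ contains a decoy of rank $q$. Its value is $\Lambda_q$. If $S$ contains a leaf, then the leaf following its last one has $r\ge\Lambda_q+3\eta$. If not, then $\ell_q$ has $r\ge\Lambda_q+\alpha/8$. Both contradict (6).

Otherwise the members of $S$ of rank $q$ are all leaves, so there are at most $s/8$ of them. Then $q<R$, $Y_{q+1}\ge\frac38$ and $Y_q\le2Y_{q+1}$. Such a leaf has value at most $\Lambda_q+\frac\alpha2Y_{q+1}+24\eta$. An unused decoy of rank $q+1$ has $r=\Lambda_q+\alpha Y_{q+1}$. The difference is at least $13\eta$, again contradicting (6).

*Proof of (B3).* For $i<N$, let $q$ be the rank of leaf $i$. One class of $\mathcal P_i$ consists of the leaves after $i$ and the leaf decoys of rank at least $q$. A second consists of the hubs and hub decoys. All other classes are singletons. The harmless coordinates are the singletons, the leaf decoys of rank $q$, and the hub decoys.

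A harmless coordinate occurs in no $Y_{q'}$ with $q'>q$. It is adjacent to no leaf after $i+1$, and it is neither leaf $N$ nor a hub. Every member of the first class of $\mathcal P_{i+1}$ has the same coefficient in $Y_1,\dots,Y_q$. This gives the column condition. The vector $Qx^*$ is constant on $w$ and constant on $(t,d)$. Finally, take many hub decoys, and choose the numbers of leaf decoys from rank $R$ downward, each much larger than $N$ and all those already chosen. ∎

### C.2 A block for the remaining stepsizes

For $c/200<\eta\le\frac12$, a block of length $N=\lfloor s/8\rfloor$ suffices. It has one family $d$ of decoys. Let $b$ be the vector with entry $10$ at leaf $1$ and entry $1$ at every other coordinate. Put
$$\lambda=10^{-3},\qquad\nu=\tfrac Ms+\tfrac1M\le10^{-3},\qquad\psi=e_1-\tfrac1M\mathbf 1,\qquad u=\langle\psi,t\rangle=t_1-\bar t .$$
Let $v=(w_1,\dots,w_N,u)$, and define $A$ by $v^\top Av=\lambda\sum_{i\le N+1}(v_i-0.9v_{i+1})^2$, with $v_{N+2}=0$. Set
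$$x^\top Qx=\frac{\langle b,x\rangle^2}{8s}+\tfrac12\|d\|^2+v^\top Av+\tfrac1{10}t^\top\mathcal Lt+\nu\|t-\bar t\mathbf 1\|^2 .$$

*Proof of (B1).* For $2s$-sparse $x$, the first term is at most $0.3\|x\|^2$, and the others sum to at most $\frac12\|x\|^2$. Write $\mathcal E=x^\top Qx$. Since $A\succeq10^{-5}I$, we have $\|w\|^2+\|d\|^2=O(\mathcal E)$. The first term then gives $M^2\bar t^{\,2}=O(s\mathcal E)$, and the last gives $\|t-\bar t\mathbf 1\|^2\le s\mathcal E/M$. Hence $\|x\|^2=O(s\mathcal E/M)$, which suffices for large $C_0$.

*Proof of (B2).* Suppose instead that $\min_{i\in S}|x_i|\ge\theta G$, and put $h=\langle b,x^*-x\rangle/(8s)$. Since $|S|>N+M$, the set $S$ contains a decoy, whose value is $2h$. So $0<G\le4|h|$. Normalize $h=1$ as before. With $\Phi=-(Av)_{N+1}$, the residuals on the leaves and on the hubs are
$$r_i=b_i-(Av)_i,\qquad r=\mathbf 1+\Phi\psi-\tfrac1{10}\mathcal Lt-\nu(t-\bar t\mathbf 1).\tag{7}$$
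Let $y^k$ have entries $0.9^{k-i}$ for $i\le k$ and $0$ afterwards. Then
$$\langle y^k,Av\rangle=\lambda(v_k-0.9v_{k+1}),\qquad\langle y^k,(10,1,\dots,1)\rangle=10.\tag{8}$$

Solving the equations $r_i=0$ for the leaves in $S$ gives $v=v^0+uv^1$. The matrix $A$ has nonpositive off-diagonal entries and $A\mathbf 1\ge0$, so $v^0\ge0$ and $0\le v^1\le\mathbf 1$. Hence
$$\Phi=\Phi_0-\lambda'u,\qquad0.9\lambda\le\lambda'\le2\lambda,\qquad0\le\Phi_0\le9.$$
The last inequality follows by applying (8) to $v^0$ with $k=N+1$.

If $k$ is the first leaf missing from $S$, then (8) gives $4\ge r_k=10+0.9\lambda v_{k+1}$. Since $v_{k+1}\ge\min(u,0)$, we get $0.9\lambda u\le-6$, and so $\Phi\ge6$. If no leaf is missing, then (8) gives $\Phi=9-\lambda u$.

The hub residual in (7) equals $\mathbf 1+\Phi_0\psi-Pt$, where
$$P=\tfrac1{10}\mathcal L+\nu\big(I-\tfrac1M\mathbf 1\mathbf 1^\top\big)+\lambda'\psi\psi^\top.$$
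As $\nu\ge1/M$, this is the Laplacian of a connected weighted graph. Also $\mathbf 1+\Phi_0\psi>0$, and a hub is missing. So $t\ge0$.

In both cases above we now have $6-\lambda t_1\le\Phi\le9+2\lambda\bar t$. Substituting in (7), the hub residual satisfies
$$r\ge0.9\cdot\mathbf 1+6e_1-P't,\qquad P'=\tfrac1{10}\mathcal L+\nu I+\lambda e_1e_1^\top .$$
Let $k$ now be the first missing hub. Because $\nu\le\frac1{900}$ and $\nu+\lambda\le\frac1{90}$, we have $(P'y^k)_i\le0$ for $i\ne k$. Since $t_k=0$,
$$r_k=\langle y^k,r\rangle\ge\langle y^k,\,0.9\cdot\mathbf 1+6e_1\rangle\ge6.$$
This contradicts $G\le4$.

*Proof of (B3).* For $i<N$, let leaves $1,\dots,i$ be singletons of $\mathcal P_i$, and put all other coordinates in one class. Declare these leaves and the decoys harmless. The conditions follow because $Qx^*$ is a multiple of $b$ and $A$ is tridiagonal. ∎

### C.3 Linking the blocks

Take $K=\lfloor s/(2M)\rfloor=\Omega(\kappa)$ copies $x^{(1)},\dots,x^{(K)}$ of the block, together with a vector $x^{(0)}$ of *null* coordinates. For $\rho>0$, set $\xi_1=1$ and $\xi_k=\rho\,t_1^{(k-1)}$ for $k\ge2$. Define
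$$f_\rho(x)=\tfrac12\|x^{(0)}\|^2+\tfrac12\sum_{k=1}^K\big(x^{(k)}-\xi_kx^*\big)^\top Q\big(x^{(k)}-\xi_kx^*\big).$$
We choose $\rho$ after all dimensions are fixed. The Hessian differs from $\operatorname{diag}(I,Q,\dots,Q)$ by a matrix of norm $\varepsilon_\rho$, which tends to $0$ with $\rho$. By (B1), the function $f=f_\rho/(1+\varepsilon_\rho)$ lies in $\mathcal F$ for small $\rho$.

**Claim.** *For small $\rho$, if $x(S)$ is HT-stable, then $S$ contains all hubs of all copies.*

Suppose not. There are finitely many supports, so some fixed $S$ that misses a hub is stable along a sequence $\rho\to0$. Let $k$ be the first copy in which it misses one. Let $\bar x\in\mathbb R^S$ equal $\rho^{j-1}x^*$ on each copy $j<k$, and zero elsewhere.

The vector $\rho^{1-k}\nabla f(\bar x)$ tends to $-Qx^*$ on copy $k$, and to zero elsewhere. Hence $\rho^{1-k}(x(S)-\bar x)\to y$, where $y$ vanishes outside copy $k$ and minimizes $F$ over the coordinates of $S$ in that copy. Likewise $\rho^{1-k}\nabla f(x(S))\to\nabla F(y)\ne0$.

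Passing to the limit in the stability inequality gives
$$|y_i|\ge\theta\|\nabla F(y)\|_\infty>0$$
for every $i\in S$ other than the hubs of earlier copies. All these indices therefore lie in copy $k$, and there are at least $s-KM\ge s/2$ of them. This contradicts (B2) and proves the Claim.

### C.4 Counting the queries

For $k\le K$ and $i<N$, in lexicographic order, partition the coordinates as follows. Copies before $k$ are split into singletons, and copy $k$ is split by $\mathcal P_i$. The later copies and the null coordinates form one further class. The harmless coordinates are those of earlier copies, those harmless for $\mathcal P_i$, and the null coordinates.

This gives $J=K(N-1)=\Omega(\kappa s/\eta)$ successively finer partitions. No hub of the last copy is ever harmless. The vector $\nabla f(0)$ is constant on the classes of the first partition. The only Hessian entries between copies join hub $1$ of a copy to the next copy, through a multiple of $Qx^*$. By (B3), a harmless column of the Hessian is therefore constant, off the diagonal, on each class of the next partition.

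Relabel the coordinates by a uniformly random permutation. Consider an algorithm that makes at most $J-1$ queries of size at most $\bar s$. Fix its random seed, and regard its output as one more query. Call the $p$-th query *tame* if all its coordinates are harmless for the $p$-th partition.

Before query $p$, reveal the class of every label in the $p$-th partition, together with the identity of every label queried earlier. The answer to a query depends only on $f(0)$, $\nabla f(0)$ and the queried columns of the Hessian. So if all earlier queries were tame, the revealed information determines their answers, and hence determines query $p$.

Conditional on this information, the unidentified labels are uniformly distributed within their classes. Choose enough decoys, and then enough null coordinates, that each newly queried label fails to be harmless with probability at most $1/(4J\bar s)$. Labels that were harmless earlier remain so. By a union bound, all queries are tame with probability at least $3/4$.

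In that event the output contains no hub of the last copy, so by the Claim it is not HT-stable. Averaging over the seed, there is a relabeling on which the algorithm succeeds with probability at most $1/4$. Hence $\mathsf N(s,\kappa,\theta)\ge J\ge c_0\,\kappa s/(1-\theta)$. ∎
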